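\documentclass[10pt,conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}

\begin{document}

\title{Mismatch-Resistant Model-Driven Compression at a Near-Optimal Rate for Every Prediction Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A compressor driven by a neural predictor must cope with a decoder whose predictions differ from the encoder's. Hu and Tang gave a code that never fails when all probabilities agree within a factor $c$, and estimated its length for power-law predictions. We give a code with the same guarantee, together with nearly matching lower bounds for all such codes. It uses shared randomness, polynomial time and one model call per token. The rates below are for long files drawn from the encoder's model.

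If every prediction is a relabeling of one vector $p$, our rate is at most an explicit entropy $\Lambda_c(p)$. No code with the guarantee beats this by more than $2$ bits per token, or by more than $2p_{\max}$ bits when $p_{\max}\le 1-1/c$. For a power law with exponent $\alpha>1$, our excess over the entropy is at most $(2/\alpha)\log_2 c$. On large alphabets this is optimal up to a term that vanishes as $c\to\infty$. At the parameters of Hu and Tang, the optimal excess on large alphabets is between $1.38$ and $1.78$ bits, against their estimate of at least $5.01$. Finally, for fixed $c>1$ and $N\to\infty$, the optimal worst-case excess over all models on $N$ tokens is $2\ln c-(8\pi^2+o(1))(\ln c/\ln N)^2$ nats per token.
\end{abstract}

\section{Introduction}

This work asks how many extra bits a lossless compressor must spend when the decoder's predictive model agrees with the encoder's only up to a constant factor. We give an algorithm, and lower bounds that apply to every algorithm that never fails.

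\subsection{Model-Driven Compression and Prediction Mismatch}

A next-token predictor combined with an arithmetic coder compresses a file to about its log-loss, so large language models make strong compressors \cite{deletang}. The decoder, however, has to reproduce every prediction exactly. Floating-point inference on two machines often does not, and one wrong token corrupts the context of all later ones. The discrepancy can be large: Hu and Tang \cite{hutang} observed many probabilities that differed by a factor of about $2$.

\subsection{Previous Work}

The code of \cite{hutang} tolerates any fixed multiplicative mismatch $c$. For each token it names a probability bucket, and then sends enough of a shared random label to separate the token from a set $U$ of rivals. This costs the bucket codeword plus about $\log|U|+2.33$ bits. To choose the buckets, that paper assumes that all predictions have the same shape and approximates the shape by a continuous power law. For exponent $1.804$ and $c=10/3$, it estimates a length of $5.01+\kappa$ bits above the differential entropy, where $\kappa\ge0$ is a Huffman coding loss. It gives no lower bound. PMATIC \cite{pmatic} and its refinement \cite{pmatic2} handle bounded logit errors in another way, by making both sides agree on quantized probabilities.

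For a single message, the same problem is known as compression with uncertain priors. Juba, Kalai, Khanna and Sudan \cite{juba} achieve the entropy plus $2\log c+2$ bits with shared randomness. Treating a whole file as one message amortizes the additive $2$, but their scheme then examines exponentially many files. Braverman and Juba \cite{bj} prove a worst-case lower bound of $2\log c-3\log\log c-O(1)$ on the one-shot redundancy for large $c$. Haramaty and Sudan \cite{hs} study deterministic schemes through graphs of nearby rankings. These results do not determine the cost for a given shape, and they leave a gap of several bits at moderate $c$.

\subsection{Main Contributions}

Our code keeps the correctness guarantee of \cite{hutang}, calls the model once per token on each side, and runs in polynomial time. We prove the following about its expected length per token on long files. In the last three items the file is drawn from the encoder's model.
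\begin{itemize}
\item For any finite-precision model and any file, the length is at most the log-loss of the best nonincreasing density fitted to the tokens' \emph{confusion counts} (Theorem~\ref{thm:file}). No common shape is assumed.
\item For every fixed shape, the code is within $2$ bits of optimal. If the largest probability $p_1$ is at most $1-1/c$, the gap is at most $2\min\{p_1,1/K(1)\}$, where $K(1)$ counts the tokens that can be confused with the top one (Theorem~\ref{thm:shape}).
\item For power laws with exponent $\alpha>1$, on large alphabets and for large $c$, the optimal excess over the entropy is $(2/\alpha)\log c-O(c^{-2/\alpha})$ (Theorem~\ref{thm:power}).
\item For each fixed $c>1$, we find the worst-case excess over all models to second order as the alphabet grows (Theorem~\ref{thm:worst}).
\end{itemize}
The lower bounds allow unlimited computation and model calls. The shorter length has a price. Unlike the encoder of \cite{hutang}, ours reads the whole file before writing, and its work per token is quadratic in the alphabet size. Our bound on the lower-order term also decays slowly.

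Several ingredients are known. The decoder runs an exponential race, or Gumbel coupling \cite{daliri}. The encoder has to describe one successful seed per token, a task related to that of \cite{lehmann}, although here the success probabilities are hidden from the decoder. We solve it with the polar channel simulation of Sriramu, Barsz, Polito and Wagner \cite{polarsim}, applied one bit level at a time as in \cite{rowan}. Parameters fitted to the file are also sent in \cite{pmatic2}, and our fit is Grenander's estimator \cite{grenander}. Lower bounds from pairwise confusable inputs are standard in zero-error source coding \cite{wits}.

Section~\ref{sec:setting} states the problem and Section~\ref{sec:alg} gives the algorithm. Section~\ref{sec:perf} bounds its length for given weights, Section~\ref{sec:weights} chooses the weights and proves the lower bounds, and Section~\ref{sec:num} compares with \cite{hutang}.

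\subsection{Notation}

We write $\log$ for the base-$2$ logarithm and $\ln$ for the natural one. Entropy is $H[\cdot]$, differential entropy is $h[\cdot]$, and $h_2$ is the binary entropy function. We use the standard bounds $h_2(x)\le2\sqrt{x(1-x)}$ and $|h_2(x)-h_2(y)|\le h_2(|x-y|)$. Running times count exact arithmetic operations.

\section{Problem Setting and Mismatch Assumptions}
\label{sec:setting}

A file is a sequence $x_1,\dots,x_n$ of tokens from an alphabet $\cX$ of size $N\ge2$. A \emph{model} assigns a distribution on $\cX$ to each context. The encoder has a model $P$ and the decoder has a model $Q$. Both know $n$, $\cX$ and a constant $c>1$. The models are \emph{$c$-close} if, in every context,
\begin{equation}\label{eq:close}
P(x)/c\le Q(x)\le cP(x)\qquad\text{for all }x\in\cX .
\end{equation}
In \cite{hutang} these inequalities are strict. Our upper bounds apply to that version unchanged, and our lower bounds apply with any smaller constant in place of $c$.

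As in \cite{hutang}, the two sides may share randomness that is independent of the models and the file. A code is \emph{$c$-tolerant} if the decoder recovers the file from the encoder's binary string $Y$ for every file, every $c$-close pair and every outcome of the randomness.

Let $P_i$ and $Q_i$ be the predictions in the context $x_1^{i-1}$. Applying \eqref{eq:close} to a token and to its complement gives
\begin{equation}\label{eq:lambda}
Q_i(x)\ge\lambda(P_i(x)),\qquad\text{where }\lambda(v):=\max\{v/c,\ 1-c(1-v)\}\le v .
\end{equation}

A \emph{shape} is a probability vector $p=(p_1\ge\dots\ge p_N\ge0)$, and $T$ denotes a random rank with law $p$. A model \emph{has shape $p$} if each of its predictions is a relabeling of $p$. For a file $X_1^n$ drawn from $P$, define the optimal rate for a shape and the optimal worst-case excess by
\[
R(p,c):=\liminf_{n\to\infty}\frac1n\inf\sup_{P\text{ of shape }p}\E|Y|,
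\qquad
\rho_N(c):=\liminf_{n\to\infty}\frac1n\inf\sup_{P}\bigl(\E|Y|-H[X_1^n]\bigr).
\]
The infima are over all $c$-tolerant codes. Our bounds also hold with $\limsup$.

\section{Algorithm}
\label{sec:alg}

We begin with an outline. For each position, the decoder receives a \emph{seed} that determines a race among the tokens. Tokens with larger predicted probability run faster, and the decoder outputs the winner. The encoder picks a seed for which the true token wins under every admissible mismatch. Many seeds do this, and the saving comes from sending one of them without paying to say which.

The parameters are as follows.
\begin{itemize}
\item A nondecreasing \emph{weight function} $g:[0,\infty)\to[0,\infty)$. It is either agreed in advance or sent in a header, and it does not depend on the code's randomness.
\item The seeds $\omega\in\{0,1\}^\ell$, where $\ell=\lceil\log(N(1+n^{0.02}))\rceil$. One seed is \emph{reserved} for each token.
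\item A shared table of positive \emph{clocks} $\tau(\omega,y)$, one for each unreserved seed $\omega$ and token $y$. The clocks are independent exponential variables of mean $1$.
\end{itemize}

\subsection{Encoder}

The encoder computes $P_1,\dots,P_n$ and sets
\[
w_i:=g(\lambda(P_i(x_i))),\qquad W_i:=\sum_{y\in\cX}g(cP_i(y)).
\]
The set $\cG_i$ of \emph{good} seeds contains the seed reserved for $x_i$, together with every unreserved $\omega$ such that
\begin{equation}\label{eq:good}
\frac{w_i}{\tau(\omega,x_i)}>\frac{g(cP_i(y))}{\tau(\omega,y)}\qquad\text{for all }y\ne x_i .
\end{equation}
The encoder selects and sends seeds $\omega_i\in\cG_i$ in $\ell$ rounds. Each round fixes the next bit of all $n$ seeds. Among the members of $\cG_i$ that extend the bits of $\omega_i$ fixed so far, let $\theta_i$ be the fraction whose next bit is $1$. The round runs the following subprocess on $\theta=(\theta_1,\dots,\theta_n)$ with fresh randomness.

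\subsubsection*{Encoding Subprocess}

Let $B=2^d$ be the largest power of two not exceeding $n^{2/5}$. Pad $\theta$ with fewer than $B$ entries equal to $1/2$, so that its length is $mB$ for an integer $m$. A shared uniformly random permutation splits the positions into $m$ ordered blocks of length $B$.

The polar transform $\Gamma_B$ of \cite{arikan} is the following bijection of $\{0,1\}^B$. The map $\Gamma_1$ is the identity. If the two halves of $a$ have transforms $u'$ and $u''$, then $u=\Gamma_B(a)$ is given by
\begin{equation}\label{eq:polar}
u_{2j-1}=u'_j+u''_j \bmod 2,\qquad u_{2j}=u''_j .
\end{equation}
In each block, consider independent bits $a_i\sim\mathrm{Bernoulli}(\theta_i)$, their transform $u$, and the probabilities $\pi_j=\PP[u_j=1\mid u_1^{j-1}]$. The encoder draws $u_1,\dots,u_B$ in order, using shared fair bits $z_1,\dots,z_B$. If $z_j$ is the less likely value of $u_j$, it sets $u_j=1-z_j$ with probability $|2\pi_j-1|$. In all other cases it sets $u_j=z_j$. Then $u_j$ has the correct conditional law, and it differs from $z_j$ with probability $|\pi_j-1/2|$. The new seed bits are $a=\Gamma_B^{-1}(u)$.

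For each $j\le B$, the encoder sends the set of blocks in which $u_j\ne z_j$. It writes the size $k$ of this set in $\lceil\log(m+1)\rceil$ bits, and then its lexicographic index in $\lceil\log\binom mk\rceil$ bits.

\subsection{Decoder and Correctness Proof}

From these sets and the shared randomness, the decoder recovers every $u$, and hence every seed, without using its model. It then treats $i=1,\dots,n$ in order. If $\omega_i$ is reserved, it outputs the corresponding token. Otherwise it outputs a token $y$ that maximizes $g(Q_i(y))/\tau(\omega_i,y)$.

\begin{proposition}\label{prop:correct}
For every weight function, the code is $c$-tolerant.
\end{proposition}

\begin{proof}
The subprocess never draws a value of conditional probability zero. Thus $a_i=\theta_i$ whenever $\theta_i\in\{0,1\}$, and so $\omega_i\in\cG_i$ always. Suppose that $x_1^{i-1}$ has been decoded correctly. If $\omega_i$ is reserved, it is reserved for $x_i$. Otherwise \eqref{eq:close}, \eqref{eq:lambda} and the monotonicity of $g$ give $g(Q_i(x_i))\ge w_i$ and $g(Q_i(y))\le g(cP_i(y))$. By \eqref{eq:good}, $x_i$ is the unique maximizer.
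\end{proof}

Forming $\cG_i$ takes $O(N^2n^{0.02})$ operations. In \eqref{eq:polar}, the prefix $u_1^{2j-2}$ is equivalent to the first $j-1$ bits of both $u'$ and $u''$, and given these the bits $u'_j,u''_j$ are independent. So $\pi_{2j-1}$ and $\pi_{2j}$ follow from the $j$th probabilities of the two halves in constant time, and a block takes $O(B\log B)$ operations. The whole code runs in time polynomial in $n$ and $N$.

\section{Performance Analysis}
\label{sec:perf}

\begin{proposition}\label{prop:length}
Fix a model $P$, a file and a weight function with all $w_i>0$. Apart from the header, the expected length is at most
\[
\sum_{i=1}^n\log\frac{W_i}{w_i}+O(n^{0.98}\log N),
\]
with an absolute implied constant.
\end{proposition}

The proof rests on a bound for one round. It uses the Bhattacharyya recursions of \cite{arikan,korada} and a potential function in the manner of \cite{gx}. We give the full argument, because we need a bound that is uniform over all vectors $\theta$.

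\begin{lemma}\label{lem:round}
For every $\theta\in[0,1]^n$, the subprocess sends at most $\sum_i(1-h_2(\theta_i))+O(n^{0.979})$ bits in expectation.
\end{lemma}

\begin{proof}
The padding does not change the sum. Put $\delta_j=\E|\pi_j-1/2|$, which is the same in every block. Since $\log\binom mk\le m\,h_2(k/m)$ and $h_2$ is concave, the expected length is at most $m\sum_jh_2(\delta_j)+O(B\log n)$.

The parameters of a block are sampled from $\theta$ without replacement. This can be coupled with sampling with replacement, with failure probability at most $B^2/n\le n^{-1/5}$. The switch changes each $h_2(\delta_j)$ by at most $2n^{-1/10}$. At a total cost of $O(n^{0.9})$, we may therefore take the parameters of a block to be independent and identically distributed.

Let $H_j=\E h_2(\pi_j)$, $\chi_j=2\sqrt{\pi_j(1-\pi_j)}$ and $Z_j=\E\chi_j$. The chain rule gives $m\sum_j(1-H_j)=\sum_i(1-h_2(\theta_i))$. It remains to bound $m\sum_j(h_2(\delta_j)-1+H_j)$. We have $H_j\le Z_j$ and $2\delta_j=\E(1-\chi_j^2)^{1/2}\le(1-Z_j^2)^{1/2}$. With $\phi(z)=\sqrt{z(1-z^2)}$, it follows that
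\begin{equation}\label{eq:loss}
h_2(\delta_j)-1+H_j\le\min\{H_j,h_2(\delta_j)\}\le\min\{Z_j,\sqrt2\,(1-Z_j^2)^{1/4}\}\le2\sqrt{\phi(Z_j)} .
\end{equation}
For the last step, use the first entry if $Z_j\le1/2$ and the second otherwise.

Now consider one step of \eqref{eq:polar}. Let $\pi',\pi''$ be the $j$th probabilities of the two halves, and let $\chi',\chi''$ be the associated values. These are independent with a common mean $Z$. From $1-2\pi_{2j-1}=(1-2\pi')(1-2\pi'')$ we get
\[
\chi_{2j-1}=\sqrt{\chi'^2+\chi''^2-\chi'^2\chi''^2}\le\chi'+\chi''-\chi'\chi'' .
\]
The square root is convex in each variable separately, so two uses of Jensen's inequality bound its mean from below. Hence $Z\sqrt{2-Z^2}\le Z_{2j-1}\le2Z-Z^2$. Averaging $\chi_{2j}$ over the two values of $u_{2j-1}$ gives $4\sqrt{\pi'(1-\pi')\pi''(1-\pi'')}=\chi'\chi''$, so $Z_{2j}=Z^2$. Therefore
\[
\phi(Z_{2j-1})+\phi(Z_{2j})\le\phi(Z)\Bigl(\sqrt{(2-Z)(1-Z^2)}+\sqrt{Z(1+Z^2)}\Bigr).
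\]
Write $Z=2\cos^2\beta_1$ and $1+Z^2=2\cos^2\beta_2$, with angles in $[0,\pi/2]$. The last factor equals $2\cos(\beta_1-\beta_2)$. Also
\[
\sin(\beta_1-\beta_2)\sin(\beta_1+\beta_2)=(1-Z+Z^2)/2\ge3/8,
\]
so the factor is at most $2\sqrt{55/64}$. After $d$ steps, the average of $\phi(Z_j)$ over $j$ is at most $(55/64)^{d/2}$. By concavity, the average of \eqref{eq:loss} is at most $2(55/64)^{d/4}\le2B^{-0.054}$. Multiplying by $mB$ gives $O(n^{0.979})$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:length}]
Condition on the clocks. Each $\omega_i$ is then uniform on $\cG_i$, so by the chain rule the values $\E h_2(\theta_i)$ sum to $\log|\cG_i|$ over the rounds. By Lemma~\ref{lem:round}, the expected length is at most $\sum_i(\ell-\log|\cG_i|)+O(\ell n^{0.979})$.

Now average over the clocks. A clock divided by a weight is exponential with that weight as its rate. So each of the $L=2^\ell-N$ unreserved seeds independently satisfies \eqref{eq:good} with probability
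\[
\mu_i=\frac{w_i}{w_i+\sum_{y\ne x_i}g(cP_i(y))}\ge\frac{w_i}{W_i}.
\]
Thus $|\cG_i|-1$ is binomial, and
\[
\E\frac1{|\cG_i|}=\frac{1-(1-\mu_i)^{L+1}}{(L+1)\mu_i}\le\frac1{L\mu_i}.
\]
Jensen's inequality gives $\E[\ell-\log|\cG_i|]\le\log(W_i/w_i)+\log(1+N/L)$. Finally, $N/L\le n^{-0.02}$ and $\ell=O(\log(nN))$.
\end{proof}

\section{Weight Selection Analysis}
\label{sec:weights}

We now choose $g$, which plays the role of the buckets in \cite{hutang}. We then show that for a fixed shape no other code can do much better.

\subsection{Notation and Monotone Densities}

For a positive random variable $J$ with finitely many values, define
\[
\Lambda(J):=\inf_f\E\log\frac1{f(J)},
\]
where $f$ ranges over the nonincreasing probability densities on $(0,\infty)$. Let $\hat F$ be the least concave majorant on $[0,\infty)$ of the distribution function of $J$, and let $\hat f$ be its left derivative. Part (a) below is Grenander's result \cite{grenander}.

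\begin{lemma}\label{lem:mono}
(a) The infimum is attained by $\hat f$ and equals its differential entropy.
(b) If $J$ is integer-valued, then $r_s=\hat f(s)$ is a distribution on the positive integers with entropy $\Lambda(J)$.
(c) If $S\le J$ is a random positive integer, then $H[S]\le\Lambda(J)$.
\end{lemma}

\begin{proof}
Since $\hat F$ is a majorant, a variable $V$ with density $\hat f$ can be coupled so that $V\le J$. For every admissible $f$, Gibbs' inequality then gives $\E\log(1/f(J))\ge\E\log(1/f(V))\ge h[V]$. The density $\hat f$ is constant on each left-open interval between consecutive vertices of $\hat F$, and $J$ and $V$ give each such interval the same probability. So equality holds for $f=\hat f$, which proves (a). In (b) the vertices are integers, so $h[V]$ is the entropy of $r$. For (c), use $f(J)\le f(S)$, $\sum_{s\ge1}f(s)\le1$ and Gibbs' inequality.
\end{proof}

\subsection{Finding Weights for a File}

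Write $v_i=P_i(x_i)$. The \emph{confusion count} of the $i$th token is
\[
k_i:=\frac1n\bigl|\{(j,y):cP_j(y)\ge\lambda(v_i)\}\bigr|\in[1/n,N].
\]
It is the number of tokens per position that a decoder might rate at least as highly as a token of probability $v_i$.

\begin{theorem}\label{thm:file}
Suppose that each of the encoder's probabilities can be written with $b$ bits. The encoder can choose and send $g$ in polynomial time so that, for every model and every file,
\[
\E|Y|\le\min_f\sum_{i=1}^n\log\frac1{f(k_i)}+O\bigl(n^{0.98}\log N+b\sqrt n\log(nN)\bigr),
\]
where $f$ ranges over the nonincreasing densities on $(0,\infty)$. The minimum is at most $\sum_i\log(1/v_i)+2n\log c$.
\end{theorem}

\begin{proof}
The encoder computes the minimizer $\hat f$ of Lemma~\ref{lem:mono} for the empirical law of the $k_i$. The interval of constancy that contains $k_i$ has mass at least $1/n$ and length at most $N$. Also $k_i\hat f(k_i)\le1$. Hence $\hat f(k_i)\in[1/(nN),n]$. Round $\hat f(k_i)$ down to an integer power $f_i$ of $1+1/\lceil\sqrt n\rceil$, and put
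\[
g(u)=\max\{f_i:\lambda(v_i)\le u\},\qquad\max\emptyset=0 .
\]
There are $O(\sqrt n\log(nN))$ possible powers. For each one, the header gives the least $v_i$ that received it, if any. This determines $g$. We have $w_i\ge f_i$, and the rounding costs $O(\sqrt n)$ bits in total.

List the $nN$ numbers $P_j(y)$ as $q_1\ge q_2\ge\cdots$. If $\lambda(v_i)\le cq_s$, then $k_i\ge s/n$. Hence $g(cq_s)\le\hat f(s/n)$, and
\[
\frac1n\sum_iW_i\le\frac1n\sum_{s\ge1}\hat f(s/n)\le1 .
\]
By concavity $\sum_i\log W_i\le0$, and Proposition~\ref{prop:length} gives the bound.

For the last claim, take the density $f(z)=q_{\lceil nz\rceil}$ on $(0,N]$. It satisfies $f(k_i)\ge\lambda(v_i)/c\ge v_i/c^2$.
\end{proof}

\subsection{Optimality for a Fixed Shape}

If the model has shape $p$, a token of rank $t$ has confusion count
\[
K(t)=|\{s:cp_s\ge\lambda(p_t)\}|=|\{s:c^2p_s\ge p_t\text{ and }p_t-p_s\le1-1/c\}| .
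\]
Put $K^-(t)=\max\{t,K(t)-1\}$. Both functions are nondecreasing, and $t\le K^-(t)\le K(t)$. Define
\[
\Lambda_c(p):=\Lambda(K(T)).
\]
By Lemma~\ref{lem:mono}, this is the entropy of the increments of the least concave majorant of the origin and the points $(K(t),\,p_1+\dots+p_t)$.

\begin{theorem}\label{thm:shape}
For every shape $p$ and every $c>1$,
\[
\Lambda_c(p)-2\le R(p,c)\le\Lambda_c(p),
\]
and the code of Section~\ref{sec:alg} achieves the upper bound. If $p_1\le1-1/c$, then
\begin{equation}\label{eq:sharp}
R(p,c)\ge\Lambda(K^-(T))\ge\Lambda_c(p)-2\min\{p_1,1/K(1)\}.
\end{equation}
\end{theorem}

For the lower bounds we build many predictions, any two of which could face the same decoder. For $t\le s\le K^-(t)$, let $p^{t,s}$ be the relabeling of $p$ that moves the token in place $s$ forward to place $t$:
\[
p^{t,s}(y)=\begin{cases}p_t&y=s,\\ p_{y+1}&t\le y<s,\\ p_y&\text{otherwise.}\end{cases}
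\]
We need two lemmas.

\begin{lemma}\label{lem:pair}
If $p_{\min(t,t')}-p_{\max(s,s')}\le1-1/c$, then some distribution is $c$-close to both $p^{t,s}$ and $p^{t',s'}$.
\end{lemma}

\begin{proof}
Write $\mu=p^{t,s}$ and $\nu=p^{t',s'}$. If $t<s$, then $s+1\le K(t)$, so $p_t\le c^2p_{s+1}$. The same holds for $(t',s')$.

We first show that $\mu\le c^2\nu$. If $y=s>t$, then $\mu(y)=p_t\le c^2p_{y+1}\le c^2\nu(y)$. For every other $y$ we have $\mu(y)\le p_y$. Then either $\nu(y)\ge p_y$, or $t'\le y<s'$ and
\[
p_y\le p_{t'}\le c^2p_{s'+1}\le c^2p_{y+1}=c^2\nu(y).
\]
By symmetry $\nu\le c^2\mu$, so $\max(\mu,\nu)/c\le c\min(\mu,\nu)$ pointwise.

Next, $\min(\mu(y),\nu(y))$ is at least $p_{y+1}$ for $\min(t,t')\le y<\max(s,s')$, and at least $p_y$ elsewhere. The differences telescope, and the hypothesis gives $\sum_y\min(\mu,\nu)\ge1/c$. So $c\min(\mu,\nu)$ has total mass at least $1$, while $\max(\mu,\nu)/c$ has total mass at most $(2-1/c)/c\le1$. Some convex combination of these two vectors is a distribution, and it is $c$-close to both $\mu$ and $\nu$.
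\end{proof}

\begin{lemma}\label{lem:converse}
Let $S$ be a random integer with $T\le S\le K^-(T)$, and let $I$ be a function of $T$. Suppose that any two possible values of $(T,S)$ with the same $I$ satisfy the hypothesis of Lemma~\ref{lem:pair}. Then $R(p,c)\ge H[S\mid I]$.
\end{lemma}

\begin{proof}
Independently for each position $i$, draw a uniformly random listing $\Pi_i$ of $\cX$ and an independent copy $(T_i,S_i,I_i)$ of $(T,S,I)$. Let $X_i$ be the token in place $S_i$ of $\Pi_i$. Let $\Sigma_i$ be the listing obtained by moving $X_i$ forward to place $T_i$. In every context of length $i-1$, let the model give probability $p_t$ to the $t$th token of $\Sigma_i$.

This model has shape $p$. The listing $\Sigma_i$ is uniform and independent of $T_i$, so conditionally on the model, the file $X_1^n$ is drawn from it. It therefore suffices to bound $\E|Y|$ on average over this construction.

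Fix all $\Pi_i$, all $I_i$ and all of the code's randomness. In the order $\Pi_i$, the prediction at position $i$ is $p^{T_i,S_i}$. By Lemma~\ref{lem:pair} at each position, the models of any two possible outcomes are $c$-close to a common model $Q$. The decoder holding $Q$ must be correct for both, so outcomes with different files have different strings $Y$. Thus $Y$ and the fixed variables determine the file, and with it $S_1,\dots,S_n$. Hence $H[Y]\ge nH[S\mid I]$.

On the other hand, $H[Y]\le\E|Y|+H[|Y|]\le\E|Y|+\log(e(\E|Y|+1))$. So $\E|Y|\ge nH[S\mid I]-O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shape}]
Let $r$ be the distribution of Lemma~\ref{lem:mono}(b) for $J=K(T)$. Agree in advance on the weights $g(u)=\max\{r_{K(t)}:\lambda(p_t)\le u\}$. If $\lambda(p_t)\le cp_s$, then $K(t)\ge s$. Hence $g(cp_s)\le r_s$ and $W_i\le1$. A true token of rank $t$ has $w_i\ge r_{K(t)}$. By Proposition~\ref{prop:length}, the rate is at most $\E\log(1/r_{K(T)})=\Lambda_c(p)$.

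For the lower bounds, let $r^-$ be the distribution of Lemma~\ref{lem:mono}(b) for $K^-(T)$. The linear interpolation of the distribution function of $T$ is concave, and it lies above the distribution function of $K^-(T)$. So the distribution function of $r^-$ lies between those of $K^-(T)$ and $T$. Realize $T$ and $S\sim r^-$ as quantiles of one uniform variable. Since $K^-$ is nondecreasing, we obtain
\[
T\le S\le K^-(T),\qquad H[S]=\Lambda(K^-(T)).
\]
In the same way, realize $S^*\sim r$ with $S^*\le K(T)$. The variable $\max\{1,S^*-1\}$ is at most $K^-(T)$, and it merges only the values $1$ and $2$ of $S^*$. By Lemma~\ref{lem:mono}(c),
\begin{equation}\label{eq:gap}
\Lambda(K^-(T))\ge\Lambda_c(p)-(r_1+r_2).
\end{equation}
Here $r_1+r_2\le1$ and $r_2\le r_1=\max_{z>0}\PP[K(T)\le z]/z\le\min\{p_1,1/K(1)\}$. Three cases remain.
\begin{itemize}
\item If $p_1\le1-1/c$, Lemma~\ref{lem:converse} applies with constant $I$. With \eqref{eq:gap}, this proves \eqref{eq:sharp}.
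\item If $c\le2$, the density $f(z)=p_{\lceil z\rceil}$ shows that $\Lambda_c(p)\le H[T]+2\log c\le H[T]+2$. The source coding theorem gives $R(p,c)\ge H[T]$.
\item If $c>2$ and $p_1>1-1/c$, let $I$ indicate whether $T=1$. When $T=1$, we have $p_1-p_S\le1-1/c$ because $S\le K(1)$. When $T>1$, we have $p_T<1/c<1-1/c$. So Lemma~\ref{lem:converse} applies, and $R(p,c)\ge H[S]-1\ge\Lambda_c(p)-2$ by \eqref{eq:gap}.\qedhere
\end{itemize}
\end{proof}

If the entries of $p$ have finite precision, the code of Theorem~\ref{thm:file} also has rate at most $\Lambda_c(p)$, without being told $p$. Indeed, each $k_i$ has the law of $K(T)$, and the expectation of a minimum is at most the minimum of the expectations.

\subsection{The Power Law}

We next treat the shape studied in \cite{hutang}, with no continuous approximation. Let $\zeta$ be the Riemann zeta function.

\begin{theorem}\label{thm:power}
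Let $\alpha>1$ and $p_t\propto t^{-\alpha}$ for $1\le t\le N$. For every $N$ and every $c>1$,
\[
R(p,c)\le\Lambda_c(p)\le H[T]+\frac2\alpha\log c .
\]
If $1/\zeta(\alpha)<1-1/c$, then
\[
\liminf_{N\to\infty}\bigl(R(p,c)-H[T]\bigr)\ge\frac2\alpha\log c-\frac{5}{\zeta(\alpha)\,c^{2/\alpha}} .
\]
\end{theorem}

\begin{proof}
Let $D=c^{2/\alpha}$. Then $K(t)\le Dt$, and the density $f(z)=p_{\lceil z/D\rceil}/D$ gives the upper bound.

For the lower bound, take $N\ge D$ so large that $p_1\le1-1/c$. Then $K(t)=\min\{N,\lfloor Dt\rfloor\}$. Put $T'=T$ if $DT\le N$, and $T'=1$ otherwise, so that $\lfloor DT'\rfloor\le K(T)$. Given $T$, let $V$ be uniform on $(D(T'-1),DT']$, and put $S=\max\{1,\lceil V\rceil-2\}$. Then $S\le K^-(T)$.

We have $H[\lceil V\rceil]\ge h[V]=H[T']+\log D$. Passing to $S$ merges three values, whose total probability is at most $3\PP[T'=1]/D$. By \eqref{eq:sharp} and Lemma~\ref{lem:mono}(c),
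\[
R(p,c)\ge H[S]\ge H[T']+\log D-(3\log3)\,\PP[T'=1]/D .
\]
As $N\to\infty$, both $H[T]$ and $H[T']$ tend to the entropy of the law $t^{-\alpha}/\zeta(\alpha)$, and $\PP[T'=1]\to1/\zeta(\alpha)$. Finally, $3\log3<5$.
\end{proof}

\subsection{The Worst Case over All Models}

The same tools determine the cost when nothing is assumed about the predictions. The hard shape below is built from the squared-sine density, the classical minimizer of Fisher information on an interval (see \cite{bickel}).

\begin{theorem}\label{thm:worst}
For fixed $c>1$ and $N\to\infty$,
\[
\rho_N(c)=2\log c-\frac{8\pi^2+o(1)}{\ln2}\Bigl(\frac{\ln c}{\ln N}\Bigr)^2 .
\]
The code of Section~\ref{sec:alg} achieves this with weights agreed in advance.
\end{theorem}

\begin{proof}
We measure lengths and entropies in nats and write $\gamma=\ln c$.

\emph{Upper bound.} Fix $\epsilon\in(0,1)$, and let $L=(1+\epsilon)\ln N$ and $\beta=(1-\epsilon)\pi/L$. Define
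\[
\psi(z)=4\gamma\beta\tan\bigl(\beta(z-L/2)\bigr)\qquad\text{on }[-\gamma,L+\gamma],
\]
and extend $\psi$ continuously by constants. For large $N$, the argument of the tangent stays away from $\pm\pi/2$. So on this interval $\psi=O(L^{-1})$, $\psi'=O(L^{-2})$ and $\psi''=O(L^{-3})$, and
\begin{equation}\label{eq:riccati}
2\gamma\psi'=8\gamma^2\beta^2+\psi^2/2 .
\end{equation}
Take $g(u)=ue^{\psi(-\ln u)}$ and $g(0)=0$. This is nondecreasing for large $N$, since $\psi'\le1$.

Condition on a context, and let $\sigma=-\ln P_i(X_i)$. Then $W_i=c\,\E e^{\psi(\sigma-\gamma)}$ and $\ln w_i\ge-\sigma-\gamma+\psi(\sigma+\gamma)$. Using $\ln x\le x-1$,
\[
\E\ln(W_i/w_i)\le\E\sigma+2\gamma+\E\bigl[e^{\psi(\sigma-\gamma)}-1-\psi(\sigma+\gamma)\bigr].
\]
For $\sigma\le L$, Taylor expansion and \eqref{eq:riccati} show that the bracket equals
\[
-2\gamma\psi'(\sigma)+\psi(\sigma)^2/2+O(L^{-3})=-8\gamma^2\beta^2+O(L^{-3}).
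\]
The bracket is always bounded, and $\PP[\sigma>L]\le Ne^{-L}=N^{-\epsilon}$. Averaged over contexts and summed over positions, the terms $\E\sigma$ give $H[X_1^n]$. By Proposition~\ref{prop:length}, the excess per token is at most $2\gamma-8\gamma^2\beta^2+O(L^{-3})$. Letting $\epsilon$ tend to $0$ slowly with $N$ gives the upper bound.

\emph{Lower bound.} Let $m$ be the largest integer with $m^7c^{2m}+m\le N$, so that $m=(1+o(1))\ln N/(2\gamma)$. Put
\[
\xi_j=\sqrt{\frac2{m+1}}\,\sin\frac{\pi j}{m+1},\qquad\text{so that }\sum_{j=1}^m\xi_j^2=1 .
\]
We define a shape with $m$ levels. Level $j$ has $\lceil m^7\xi_j^2c^{2j}\rceil$ tokens, each with probability proportional to $c^{-2j}$. Any remaining tokens have probability zero. Since $\xi_j^2=\Omega(m^{-3})$, level $j$ has mass $\eta_j=\xi_j^2(1+O(m^{-4}))$, and $p_1=O(m^{-7})$. For large $N$ we have $p_1\le1-1/c$, so by \eqref{eq:sharp} the rate $R(p,c)$ is within $O(m^{-7})$ of $\Lambda_c(p)$.

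If $T$ lies in level $j$, draw $S$ uniformly from level $\min\{j+1,m\}$. Then $S\le K(T)$, so $\Lambda_c(p)\ge H[S]$. Let $\eta'$ be the law of the level of $S$. Both $\eta_{m-1}$ and $\eta_m$ are $\Theta(m^{-3})$, so
\[
H[S]-H[T]=2\gamma(1-\eta_m)-\sum_j\eta'_j\ln\frac{\eta'_j}{\eta_j}
=2\gamma-2\sum_{j=1}^{m-1}\xi_j^2\ln\frac{\xi_j}{\xi_{j+1}}+O(m^{-3}).
\]
Let $\Delta_j=\xi_{j+1}-\xi_j$. For $1\le j<m$ we have $\Delta_j/\xi_j\in[-1/2,1]$, and expanding the logarithm gives
\[
2\xi_j^2\ln\frac{\xi_j}{\xi_{j+1}}=2\Delta_j^2-(\xi_{j+1}^2-\xi_j^2)+O(|\Delta_j|^3/\xi_j).
\]
The first terms sum to at most $2\sum_{j=0}^m\Delta_j^2=8\sin^2(\pi/(2m+2))\le2\pi^2/m^2$. The middle terms sum to zero, because $\xi_m=\xi_1$. The error terms sum to $O(m^{-3}\ln m)$, because $|\Delta_j|=O(m^{-3/2})$ and $\xi_j=\Omega(m^{-3/2}\min\{j,m+1-j\})$.

A model of shape $p$ has $H[X_1^n]=nH[T]$. Hence the worst-case excess is at least
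\[
2\gamma-\frac{2\pi^2}{m^2}-O(m^{-3}\ln m)=2\gamma-(8\pi^2+o(1))\frac{\gamma^2}{(\ln N)^2}.\qedhere
\]
\end{proof}

\section{Numerical Comparison}
\label{sec:num}

We evaluate the bounds at the values $\alpha=1.804$ and $c=10/3$ used in \cite{hutang}, in the limit $N\to\infty$. Here $D\approx3.799$, $p_1\approx0.5330<1-1/c$, $p_2+p_3+p_4\approx0.2698$ and $H[T]\approx2.964$.

For the upper bound, let $f$ equal $p_1/3$ on $(0,3]$ and $p_t/4$ on $(4t-5,4t-1]$ for $t\ge2$. Since $K(t)\le4t-1$,
\[
\Lambda_c(p)-H[T]\le p_1\log3+2(1-p_1)<1.78 .
\]
For the lower bound, take $T'$ from the proof of Theorem~\ref{thm:power}. Draw $S$ uniformly from $\{1,2\}$ if $T'=1$, from $\{4T'-5,\dots,4T'-2\}$ if $2\le T'\le4$, and from $\{3T',3T'+1,3T'+2\}$ otherwise. These sets are disjoint and $S\le K^-(T)$. By \eqref{eq:sharp} and Lemma~\ref{lem:mono}(c), in the limit,
\[
R(p,c)-H[T]\ge p_1+2(p_2+p_3+p_4)+\PP[T\ge5]\log3>1.38 .
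\]
The table gives bits per token. Its first row is the estimate of \cite{hutang} for the continuous power law, with the excess measured from the differential entropy.

\begin{center}
\begin{tabular}{lcc}
\hline
 & Excess & Total\\
\hline
Bucket code \cite{hutang}, estimate & $5.01+\kappa$ & $8.55+\kappa$\\
Bound of \cite{juba}, token by token & $5.47$ & $8.44$\\
Bound of \cite{juba}, whole file (exponential time) & $3.47$ & $6.44$\\
This work (polynomial time) & $\le1.78$ & $\le4.75$\\
Every $c$-tolerant code & $\ge1.38$ & $\ge4.34$\\
\hline
\end{tabular}
\end{center}

\section{Conclusion and Future Work}

For predictions of a fixed shape, the optimal zero-error rate under multiplicative mismatch is given, up to the gap in Theorem~\ref{thm:shape}, by the entropy of a concave majorant of the confusion counts. A polynomial-time code with one model call per token reaches this entropy on long files.

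The exact rate for shapes with a few heavy tokens remains open. We have not tested the code on language model outputs, and our $O(n^{0.98}\log N)$ term is too weak to certify a gain at practical file sizes. A faster way to find good seeds and a sharper analysis of their transmission are the next steps toward an implementation.

\end{document}
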